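# Deep Gated Linear Networks Penalize Cumulative Memory: A Sharp Threshold for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a homogeneous network is biased toward small weights, but it is rarely known which functions this favors or how much data they take to learn. We study both questions for gated linear networks (GLNs) of arbitrary depth and width. We bound the induced function norm from above and below by the memory that a predictor carries through the layers. We then prove a generalization bound that is subpolynomial in this norm, together with a matching memorization theorem. As a consequence, the maximum margin GLN of depth $L$ with one binary gate per layer learns a simple teacher of width two at $4^{\sqrt L}$ examples, up to polynomial factors. With polynomially many examples, it performs at chance.

## 1 Introduction

Once a homogeneous network separates its training data, gradient flow on the exponential or logistic loss converges in direction to a stationary point of

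$$\min\|w\|_2^2,\quad\text{s.t. } y^{(n)}f_w(x^{(n)})\ge1 \tag{1}$$

(Lyu and Li, 2020; Ji and Telgarsky, 2020). Lippl, Abbott and Chung (2022) asked what this penalty means for the function that a GLN computes. For two layers, they identified it with a group lasso, the *GLN norm*. They also observed that its minimizer, the *SVM-GLN*, generalizes better than the minimizer of the $L_2$ norm. Their work left open what the norm measures in deeper networks, and when minimizing it leads to generalization.

For other architectures, depth is known to favor low rank (Dai et al., 2021; Timor et al., 2023). The work closest to ours is by Jacot (2023), who bounds the infinite-depth cost of a ReLU network between two notions of rank and shows that very deep minimizers can underestimate the true rank. These results do not determine a test error. Width-independent test error bounds grow polynomially with the product of the layers' Frobenius norms (Golowich et al., 2018). Their refinements use operator norms, which (1) does not control separately (Sellke, 2023; Ledent et al., 2025). Parkinson et al. (2024) separate the sample complexities of depths two and three.

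We prove the following for GLNs of any depth and unrestricted width.

- The logarithm of the ratio between the squared GLN and $L_2$ norms lies between two measures of *cumulative memory*: a sum of entropies and a sum of log-ranks (Theorem 3.1).
- The number of examples at which norm $B$ forces generalization is $\exp(2\sqrt{\log B^2\,\log K})$, up to polynomial factors, where $K$ is set by the gates (Theorems 4.1 and 4.2). This yields upper and lower bounds for each individual task (Theorem 4.3).
- On a counting task, the SVM-GLN passes from chance to almost perfect prediction within a polynomial window around an explicit superpolynomial sample size (Theorem 5.1).

Margin maximization in a wide, deep GLN is thus much better than norm-based bounds suggest, and much worse than keeping the network narrow.

## 2 Deep Gated Linear Networks

Fix integers $C\ge2$ and $H\ge1$. Each of the $L$ layers has $H$ gates, and each gate takes one of $C$ values. The context of layer $l$ is $\gamma_l=(\gamma_{l1},\dots,\gamma_{lH})\in\Gamma:=\{0,\dots,C-1\}^H$.

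Each unit is attached to one gate of its layer. It stores $C$ weight vectors and uses the one that its gate selects (Veness et al., 2017). Any number of units may share a gate. The output unit uses the first gate of layer $L$. Collecting the selected weights into matrices gives

$$f(x;\gamma)=\beta_\gamma x,\qquad \beta_\gamma=W_L(\gamma_L)\cdots W_1(\gamma_1)\in\mathbb R^{1\times D}.$$

Call a function on $\Gamma$ *additive* if it is a sum of functions of single gates. These functions form a space of dimension

$$K:=(C-1)H+1.$$

The representable predictors are exactly those that are additive in each $\gamma_l$ and depend on $\gamma_L$ only through $\gamma_{L1}$ (Appendix A.2).

With expectations taken over uniform contexts, let

$$\nu_l^2:=\mathbb E\|W_l(\gamma_l)\|_F^2,\qquad B(w):=\prod_l\nu_l,\qquad \|\beta\|_{\rm GLN}:=\min_{w\text{ represents }\beta}B(w),$$

and let $\|\beta\|_2^2:=\mathbb E\|\beta_\gamma\|^2$. Since $\|w\|_2^2=C\sum_l\nu_l^2$, rescaling the layers shows that the cheapest representation of $\beta$ has $\|w\|_2^2=LC\|\beta\|_{\rm GLN}^{2/L}$. The minimum is attained, because after rotating the units that share a gate, all but $D|\Gamma|^L$ of them output zero and can be removed. We keep the name GLN norm, although for $L>2$ it is only a quasi-norm.

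A network *fits* the data if $y^{(n)}f(x^{(n)};\gamma^{(n)})\ge1$ for all $n\le N$. An *SVM-GLN* is any global minimizer of (1) over all widths. It therefore minimizes $\|\beta\|_{\rm GLN}$ among fitting predictors.

**Assumption 2.1.** Examples are drawn independently from a distribution in which $\gamma$ is uniform on $\Gamma^L$, $y\in\{\pm1\}$, and $x\in[-1,1]^D$ has a bias coordinate $x_1=1$. The joint distribution is otherwise arbitrary.

We make this assumption throughout. We write ${\rm err}(f):=\mathbb P(yf<\tfrac12)$ for the margin error, which bounds the classification error from above. Logarithms are natural. The constants $c$ and $O(\cdot)$ depend only on $C$ and $H$, and $L$ is larger than such a constant.

## 3 The GLN Norm at Any Depth

### 3.1 Background: The Memory of a Predictor

For $1\le l<L$, arrange the entries of $\beta\ne0$ in a matrix. Its rows are indexed by $\gamma_{>l}$, and its columns by $\gamma_{\le l}$ and the input coordinate. Its rank $r_l$ is the number of values that must cross *cut* $l$, from layer $l$ to layer $l+1$. The entropy $S_l\le\log r_l$ of its normalized squared singular values is a softer measure of the same thing.

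These quantities have been used to study expressivity at limited width (Levine et al., 2018; Alexander et al., 2023). Borrowing a term from Alwen and Serbinenko (2015), we refer to their sums over layers as cumulative memory.

### 3.2 Memory Controls the Norm

Let $h_l$ be the number of gates in layer $l$ on which $\beta$ depends, or $1$ if there are none.

**Theorem 3.1.** *Every representable $\beta\neq0$ satisfies*

$$\sum_{l=1}^{L-1}S_l\;\le\;\log\frac{\|\beta\|_{\rm GLN}^2}{\|\beta\|_2^2}\;\le\;\sum_{l=1}^{L-1}\log(h_lr_l).$$

The bounds coincide if all $h_l=1$ and the nonzero singular values at each cut are equal. For example, let $C=2$, $H=D=1$, and $s_l=(-1)^{\gamma_l}$. The parity $s_1\cdots s_L$ has norm one, whereas $\|s_i+s_j\|_{\rm GLN}^2=2^{1+|i-j|}$ for $i\ne j$. Carrying one extra bit across one cut doubles the squared norm.

### 3.3 Proof Sketch

The upper bound follows from an orthonormal factorization of $\beta$. For the lower bound, we compare the predictor with the network at each cut using matrix relative entropy. This discrepancy vanishes at both ends of the network, and layer $l$ increases it by at most $\log\nu_l^2-S_l$ (Appendix A.2).

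## 4 Generalization Under the GLN Norm

### 4.1 Matching Bounds

Define

$$\Phi(R):=\exp\Big(2\sqrt{\max(R,0)\,\log K}\Big).$$

**Theorem 4.1.** *Let $b\ge1$, $\varepsilon,\delta\in(0,1)$, and*

$$N\ge\frac c\varepsilon\left(D^2L\log L\,\log\frac2\varepsilon\;\Phi\Big(\log\frac{64b^2L^2D}{\varepsilon^2}\Big)+\log\frac1\delta\right).$$

*With probability at least $1-\delta$, every fitting network with $\|\beta\|_{\rm GLN}\le b$ has ${\rm err}(f)\le\varepsilon$.*

The dependence on the norm is $b^{o(1)}$. The theorem covers every fitting network, including the rescaled limits of gradient descent. The next result, applied to random labels, shows that the constant in $\Phi$ is optimal.

**Theorem 4.2.** *Let $L\le N\le C^{L/5}$. With probability at least $1-1/N$, every labeling of the sample is fitted by some $\beta$ with*

$$\log\|\beta\|_{\rm GLN}^2\le\frac{\log^2N}{4\log K}+O(\log N\log\log N). \tag{2}$$

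For a given task, let

$$R_\varepsilon:=\inf\{\log\|\beta\|^2_{\rm GLN}:\mathbb P(yf<1)\le\varepsilon\}.$$

**Theorem 4.3.** *For every task and all $\varepsilon,\delta\in(0,1)$:*

*(a) If $N\ge c(LD/\varepsilon)^c\log(2/\delta)\,\Phi(R_0)$, then with probability at least $1-\delta$, every SVM-GLN has ${\rm err}(f)\le\varepsilon$.*

*(b) If $L\le N\le\min\{C^{L/5},\,L^{-c}\Phi(R_\varepsilon)\}$, then with probability at least $1-1/N$, every SVM-GLN satisfies (2) and has ${\rm err}(f)>\varepsilon$.*

For instance, suppose that an automaton with $k$ states computes the label by reading the first gate of each layer. Theorem 3.1 gives $R_0\le L\log k$. Hence $\exp(2\sqrt{L\log k\log K})$ examples suffice, up to polynomial factors. A bound quadratic in the norm would give $k^L$.

### 4.2 Proof Sketch

A window of $2m$ layers has $K^{2m}$ degrees of freedom. Using all of them requires ranks $K,K^2,\dots,K^m,\dots,K$, whose logarithms sum to $m^2\log K$. Setting $N=K^{2m}$ gives the leading term of (2).

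Conversely, the $K^m$-th squared singular value across such a window is at most about $B^2K^{-m^2}$. Once this is small, the network can be compressed to width $O(K^m)$, and we can count parameters. Generalization through compression is a familiar strategy (Arora et al., 2018). The new ingredient is the sharp decay rate.

## 5 A Counting Task

Let $D=1$. Let $y=1$ if $\sum_l\gamma_{l1}$ is $0$ or $1$ modulo $4$, and $y=-1$ otherwise. Writing $\Theta$ for the counterclockwise quarter turn of the plane,

$$y=(1,1)\,\Theta^{\gamma_{L1}}\cdots\Theta^{\gamma_{11}}(1,0)^T. \tag{3}$$

This is a GLN of width two with $B^2=2^{L-1}$. Put $N_*:=\Phi(L\log2)$. For one binary gate per layer, $N_*=4^{\sqrt L}$.

**Theorem 5.1.** *In each case below, with probability $1-o(1)$ as $L\to\infty$, the conclusion holds for every SVM-GLN.*

*(a) If $N\ge L^cN_*$, then ${\rm err}(f)\le1/L$.*

*(b) If $L^2\le N\le L^{-c}N_*$, then $\mathbb P(yf\ge e^{-aL})\le\frac12+o(1)$ for every fixed $a>0$.*

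*(c) If $H=1$ and $L^3\le N\le\exp(L^{1/7})$, then $r_l=1$ at all but $o(L)$ cuts, and $\mathbb P(yf>0)\le\frac12+e^{-L/c}$.*

Part (b) says that below the threshold, the network is no better than chance even if its output is read with exponential precision. Part (c) removes the precision restriction on a smaller range, which is still superpolynomial.

For comparison, take $H=1$. Minimizing the $L_2$ norm gives output zero on every unseen context, so it requires order $C^L$ examples. Fitting any network of width two requires only $O(L\log L)$ examples at fixed accuracy, by (F3) below. The GLN norm lies strictly between these extremes.

## 6 Discussion

A deep GLN pays for memory in every layer that carries it. A rule that needs one bit throughout therefore costs order $L$, whereas a lookup table concentrated in a few layers costs order $\log^2N$. Generalization begins when the table becomes more expensive. Varma et al. (2023) proposed this kind of competition to explain critical dataset sizes in grokking. Here both costs, and the transition between them, can be derived.

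The conflict with margin maximization is substantial. For polynomial $N$, the counting data can be fitted with $\|w\|_2^2\le(1+o(1))LC$. By Lemma A.4, a sufficiently small margin error requires $\|w\|_2^2\ge(2-o(1))LC$.

The analysis has three limitations. First, our test error lower bounds concern global minimizers of (1), and we do not determine which stationary point a random initialization reaches. Second, we assume independent, balanced gates, whose number per layer stays fixed as the width grows. Third, we have not proved Theorem 5.1(c) on the full range of part (b).

## Appendix A: Proofs

### A.1 Notation and Standard Results

We normalize the layers as $A_l:=W_l/\nu_l$, so that $\beta=B\,A_L\cdots A_1$. The function $z_l:=\|A_l\|_F^2$ satisfies $\mathbb Ez_l=1$ and $z_l\le C$. We put $\mu_l:=\mathbb E\|A_l\|\le1$. Unmarked matrix norms are operator norms, and $\sigma_k$ is the $k$-th largest singular value.

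**(F1)** The product $\sigma_1(M)\cdots\sigma_k(M)$ is submultiplicative in $M$ (Horn and Johnson, 1991). By the AM–GM inequality, it is at most $(\|M\|_F^2/k)^{k/2}$.

**(F2)** For $\rho,P\succeq0$ with ${\rm tr}\,\rho=1$, let $S(\rho)=-{\rm tr}\,\rho\log\rho$ and $S(\rho\|P)={\rm tr}\,\rho(\log\rho-\log P)$. The latter is finite exactly when the range of $P$ contains that of $\rho$. It does not increase under a partial trace of both arguments, or when $P$ increases in the semidefinite order. For $P,Y\succ0$, the Gibbs and Golden–Thompson inequalities give

$$S(\rho)+{\rm tr}\,\rho(\log Y-\log P)\le\log{\rm tr}\,e^{\log Y-\log P}\le\log{\rm tr}(YP^{-1}).$$

See Carlen (2010).

**(F3)** Sets defined by two polynomial inequalities of degree at most $d$, with $p$ real parameters, have VC dimension $V=O(p\log(2d))$ (Goldberg and Jerrum, 1995). With probability at least $1-\delta$, a sample of size at least $c\varepsilon^{-1}(V\log\frac2\varepsilon+\log\frac1\delta)$ meets every such set of probability greater than $\varepsilon/2$ (Blumer et al., 1989).

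**(F4)** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $u$. Suppose that $\mu_-I\preceq\mathbb EX\preceq\mu_+I$. Then, for $\tau\ge e\mu_+$,

$$\mathbb P(\lambda_{\min}(X)\le\mu_-/2)\le de^{-\mu_-/(8u)},\qquad\mathbb P(\|X\|\ge\tau)\le d(e\mu_+/\tau)^{\tau/u}$$

(Tropp, 2012).

### A.2 Proof of Theorem 3.1

We first recall the tensor-train factorization (Oseledets, 2011). Let $\mathcal H_l$ be the space of real functions of $\gamma_{>l}$, with inner product given by the uniform distribution. In particular, $\mathcal H_L=\mathbb R$.

**Lemma A.1.** *Any nonzero $\beta:\Gamma^L\to\mathbb R^{1\times D}$ can be written as $Q_L(\gamma_L)\cdots Q_1(\gamma_1)$ with inner dimensions $r_l$, where $\mathbb E\|Q_1\|_F^2=\|\beta\|_2^2$ and $\mathbb E\|Q_l\|_F^2=r_{l-1}$ for $l\ge2$. Each $Q_l$ depends only on gates on which $\beta$ depends, and it is additive if $\beta$ is additive in $\gamma_l$.*

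*Proof.* Let $V_l\subseteq\mathcal H_l$ be spanned by the restrictions of $\beta$ to fixed $\gamma_{\le l}$ and a fixed input coordinate. Let $\psi_l$ be a row vector containing an orthonormal basis of $V_l$, with $\psi_L=1$. Set $\psi_0=\beta$.

Fixing $\gamma_l$ sends the entries of $\psi_{l-1}$ into $V_l$. Hence $\psi_{l-1}=\psi_lQ_l(\gamma_l)$, where $Q_l=\mathbb E_{\gamma_{>l}}[\psi_l^T\psi_{l-1}]$. Orthonormality gives $\mathbb E\|Q_l\|_F^2=\mathbb E\|\psi_{l-1}\|^2$. The last claim holds because $Q_l$ is obtained from $\beta$ by linear operations in the variables other than $\gamma_l$. ∎

**Upper bound.** Suppose that $\beta$ is additive in each layer and depends on $\gamma_L$ only through $\gamma_{L1}$. Write $Q_l=\sum_hQ_{lh}(\gamma_{lh})$ with $h_l$ summands, all but one of which have mean zero. Then $\sum_h\mathbb E\|Q_{lh}\|_F^2=\mathbb E\|Q_l\|_F^2$.

Give layer $l$ one group of units per summand. Group $h$ applies $Q_{lh}$ to the sum of the preceding layer's groups, or to $x$ if $l=1$. This GLN represents $\beta$. It has $\nu_1^2=\|\beta\|_2^2$ and $\nu_l^2=h_{l-1}r_{l-1}$ for $l\ge2$, as required.

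**Lower bound.** Assume $\|\beta\|_2=1$, and take any network representing $\beta$, with widths $d_l$. Define $T_l:\mathbb R^{d_l}\to\mathcal H_l$ by $T_lv=W_L\cdots W_{l+1}v$, and put $P_l:=T_lT_l^*$.

Let $\rho_0:=P_0$, and let $\rho_l$ be the partial trace of $\rho_{l-1}$ over $\gamma_l$. Then ${\rm tr}\,\rho_l=1$ and $S(\rho_l)=S_l$, where $S_L:=0$. The numbers $\delta_l:=S(\rho_l\|P_l)$ satisfy $\delta_0=\delta_L=0$.

The partial trace of $P_{l-1}$ over $\gamma_l$ is

$$Y=T_l\,\mathbb E[W_lW_l^T]\,T_l^*.$$

Suppose inductively that $\delta_{l-1}$ is finite. By (F2), $S(\rho_l\|Y)\le\delta_{l-1}$. Thus both $\rho_l$ and $Y$ are supported on the range of $P_l$, and $\delta_l$ is finite.

Restrict to that range, and let $Y_\eta=Y+\eta P_l$ for $\eta>0$. Since $T_l^*P_l^{-1}T_l$ is an orthogonal projector, ${\rm tr}(Y_\eta P_l^{-1})\le\nu_l^2+\eta d_l$. Now (F2) gives

$$S_l+\delta_l-\delta_{l-1}\le S_l+S(\rho_l\|P_l)-S(\rho_l\|Y_\eta)\le\log(\nu_l^2+\eta d_l).$$

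Letting $\eta\to0$ and summing over $l=1,\dots,L$ yields $\sum_lS_l\le\log B^2$. ∎

### A.3 Proof of Theorem 4.1

Let $\chi=(\chi_1,\dots,\chi_K)^T$ be an orthonormal basis of the additive functions on $\Gamma$. This space is invariant under a transitive group of permutations of $\Gamma$. Hence $\|\chi(\gamma_l)\|^2$ is constant, and it equals its mean $K$.

For an integer $m\ge1$ and $m\le l\le L-m$, let $I_l:=\{l-m+1,\dots,l+m\}$.

**Lemma A.2.** *For every network, there is a $\tilde\beta$ with all ranks at most $2DK^m$ such that, for all $\gamma$,*

$$\|\beta_\gamma-\tilde\beta_\gamma\|\le BK^{-m(m-1)/2}\sum_{l=m}^{L-m}\prod_{j\notin I_l}\|A_j(\gamma_j)\|.$$

*Proof.* Expand $A_j=\sum_\alpha\chi_\alpha(\gamma_j)A_j^\alpha$. The block row $\hat A_j=[A_j^1\ \cdots\ A_j^K]$ has Frobenius norm at most one. Fix $l$ and put

$$F=\hat A_l\,(I_K\otimes\hat A_{l-1})\cdots(I_{K^{m-1}}\otimes\hat A_{l-m+1}).$$

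Applying (F1) with $k=K^m$ gives

$$\sigma_k(F)^2\le\prod_{i=0}^{m-1}\frac{K^i}{k}=K^{-m(m+1)/2}.$$

Moreover, $A_l\cdots A_{l-m+1}=F\,(\chi(\gamma_l)\otimes\cdots\otimes\chi(\gamma_{l-m+1})\otimes I)$, and the second factor has norm $K^{m/2}$. So if the range of an orthogonal projector $\Pi$ contains the leading $k$ left singular vectors of $F$, then

$$\|(I-\Pi)A_l\cdots A_{l-m+1}\|\le K^{-m(m-1)/4}\quad\text{for all }\gamma.$$

The transposed argument gives the same bound for $A_{l+m}\cdots A_{l+1}(I-\Pi)$, using $k$ further vectors. Hence some $\Pi$ of rank at most $2K^m$ satisfies both bounds. Because $(I-\Pi)^2=I-\Pi$, replacing $A_l$ by $\Pi A_l$ changes $\beta_\gamma$ by at most the $l$-th term of the claimed bound.

Make this replacement successively for $l=m,\dots,L-m$, computing $\Pi$ from the current matrices each time. Projection preserves additivity and increases no Frobenius or operator norm, so the errors add up as claimed.

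The treated cuts have rank at most $2K^m$. By additivity, a cut $l<m$ has rank at most $DK^l$, and a cut $l>L-m$ has rank at most $K^{L-l}$. ∎

**Lemma A.3.** *Let $N\ge c\varepsilon^{-1}(D^2K^{2m}L\log L\log\frac2\varepsilon+\log\frac1\delta)$. With probability at least $1-\delta$, every fitting network satisfies*

$${\rm err}(f)\le\frac\varepsilon2+4\sqrt D\,BK^{-m(m-1)/2}\sum_{l=m}^{L-m}\prod_{j\notin I_l}\mu_j.$$

*Proof.* Let $\tilde f=\tilde\beta_\gamma x$, and let $\Delta(\gamma)$ be $\sqrt D$ times the bound in Lemma A.2. Then $|f-\tilde f|\le\Delta$. Consequently the set

$$Z=\{y\tilde f<\tfrac34,\ \Delta\le\tfrac14\}$$

contains no training example.

By Lemma A.1, $\tilde f$ is specified by $O(LD^2K^{2m})$ real parameters. The function $\Delta$ is specified by $L|\Gamma|+1$ more. Both are polynomials of degree $O(L)$ in these parameters, $x$, and the indicators of the layer contexts. By (F3), $\mathbb P(Z)\le\varepsilon/2$ simultaneously for all fitting networks.

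Outside $Z\cup\{\Delta>\frac14\}$, we have $yf\ge\frac12$. Finally, $\mathbb P(\Delta>\frac14)\le4\mathbb E\Delta$, and the expectations of the products factor by independence. ∎

To prove the theorem, represent $\beta$ with $B\le b$ and take

$$m=1+\Big\lceil\sqrt{\log_K(64b^2L^2D/\varepsilon^2)}\Big\rceil.$$

The second term in Lemma A.3 is then at most $\varepsilon/2$, and $K^{2m}\le K^4\Phi(\log(64b^2L^2D/\varepsilon^2))$. ∎

### A.4 Proof of Theorem 4.2

Let $s=\lceil3\log_CN\rceil$ and $m=\lceil\log_KN\rceil$. Since $K\ge C$, we have $s+m<L$. With probability at least $1-1/(2N)$, the strings $(\gamma_{11},\dots,\gamma_{s1})$ of the training examples are distinct.

The unit vector

$$\phi(\gamma)=K^{-m/2}\chi(\gamma_{s+1})\otimes\cdots\otimes\chi(\gamma_{s+m})$$

satisfies $\mathbb E\phi\phi^T=K^{-m}I\preceq I/N$. Apply (F4) to $\sum_n\phi(\gamma^{(n)})\phi(\gamma^{(n)})^T$, whose dimension is at most $KN$. With probability at least $1-1/(2N)$, the $N\times N$ Gram matrix $G$ of these vectors has norm at most some $\tau=O(\log N)$. Fix a sample with both properties.

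The matrix $G$ may be singular, and we use the first $s$ layers to repair this. For $j=1,\dots,t$, let

$$\xi_j(\gamma)=\prod_{l\le s}\xi_{jl}(\gamma_{l1}),$$

where all values $\xi_{jl}(k)$ are independent uniform signs. Let $\Xi_j={\rm diag}(\xi_j(\gamma^{(n)}))_n$. The strings are distinct, so $\mathbb E[\Xi_jG\Xi_j]=I$. For $t=\lceil8\tau\log N\rceil+1$, (F4) provides a choice of signs with

$$\bar G:=\frac1t\sum_j\Xi_jG\Xi_j\succeq\frac12I.$$

Given the label vector $y$, set $\alpha=\bar G^{-1}y$ and

$$g(\gamma)=\frac1t\sum_{j,n}\alpha_n\,\xi_j(\gamma)\,\xi_j(\gamma^{(n)})\,\langle\phi(\gamma),\phi(\gamma^{(n)})\rangle.$$

Then $g(\gamma^{(n)})=y^{(n)}$, and $|g|\le\|\alpha\|_1\le2N$ everywhere. The representable predictor $\beta_\gamma=(g(\gamma),0,\dots,0)$ therefore fits the data.

Its ranks satisfy $r_l\le t$ for $l\le s$, and $r_{s+i}\le tK^{\min(i,m-i)}$ for $0<i<m$. All later ranks equal one. Also, $h_l=1$ outside the $m$ layers used by $\phi$. Since $\sum_i\min(i,m-i)\le m^2/4$, Theorem 3.1 gives

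$$\log\|\beta\|_{\rm GLN}^2\le2\log(2N)+(s+m)\log t+m\log H+\frac{m^2}4\log K.$$

This implies (2). ∎

### A.5 Proof of Theorem 4.3

For (a), the SVM-GLN almost surely has squared norm at most $b^2=e^{\max(R_0,0)+1}$. Apply Theorem 4.1, using $\Phi(R+R')\le\Phi(R)\Phi(R')$ and $\Phi(\log u)\le Ku$ for $u\ge1$.

For (b), the condition on $N$ gives

$$R_\varepsilon\ge\frac{(\log N+c\log L)^2}{4\log K}\ge\frac{\log^2N}{4\log K}+\frac{c\log N\log L}{2\log K}.$$

On the event of Theorem 4.2, every SVM-GLN satisfies (2). Since $\log\log N=O(\log L)$, a large enough $c$ gives $\log\|2\beta\|_{\rm GLN}^2<R_\varepsilon$. By the definition of $R_\varepsilon$, $\mathbb P(2yf<1)>\varepsilon$. ∎

### A.6 Proof of Theorem 5.1(a) and (b)

Part (a) follows from (3) and Theorem 4.3(a). For part (b), we need two properties of the task. Let $\varepsilon_0=1/(2|\Gamma|^2)$.

**Lemma A.4.** *Any network with ${\rm err}(f)\le\varepsilon_0$ has $B^2\ge2^{L-4}/C^2$.*

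*Proof.* For at least half of the strings $(\gamma_2,\dots,\gamma_{L-1})$, we have $yf\ge\frac12$ for all $\gamma_1,\gamma_L$. Fix such a string. Let $\gamma_{11}$ and $\gamma_{L1}$ range over $\{0,1\}$, with the other gates of these two layers fixed.

In the resulting $2\times2$ matrix of outputs, the diagonal entries have opposite signs and the off-diagonal entries have equal signs. Its determinant therefore has absolute value at least $\frac12$.

This matrix is $B$ times the product of $A_{L-1}\cdots A_2$ with two end factors, each of squared Frobenius norm at most $2C$. By (F1),

$$\frac12\le B^2C^2\prod_{l=2}^{L-1}\frac{z_l(\gamma_l)}2.$$

Averaging over all strings gives $\frac14\le B^2C^22^{2-L}$. ∎

**Lemma A.5.** *Fix the contexts of all but $J$ layers, and let $g$ be a product of $J$ functions, one of each remaining layer's context. Then the conditional probability of $yg>0$ is at most $\frac12+\theta^J$, where $\theta=(C-2+\sqrt2)/C<1$.*

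*Proof.* Replace each factor by its sign, taking ${\rm sign}(0)=1$. This cannot decrease the probability. We have $y={\rm Re}[(1-\mathrm i)\prod_l\mathrm i^{\gamma_{l1}}]$. For a real function $g_l$ bounded by one, $|\mathbb E[g_l(\gamma_l)\mathrm i^{\gamma_{l1}}]|\le\theta$, because the values $0$ and $1$ contribute orthogonal phases. Thus $|\mathbb E[yg]|\le\sqrt2\,\theta^J$. ∎

**Memorization leaves most layers close to rank one.** Lemma A.4 gives $R_{\varepsilon_0}\ge L\log2-O(1)$. By Theorem 4.3(b), with high probability every SVM-GLN satisfies (2) and has ${\rm err}(f)>\varepsilon_0$.

Let $m$ be the largest integer with $K^{2m}\le N/L^{3/2}$. Lemma A.3 then applies with $\varepsilon=\varepsilon_0$ and $\delta=1/L$. We have

$$m(m-1)\log K\ge\frac{\log^2N}{4\log K}-O(\log N\log L).$$

The leading term is the same as in (2). Since $\log N=O(\sqrt L)$, it follows that $BK^{-m(m-1)/2}\le e^{O(\sqrt L\log L)}$.

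The second term in Lemma A.3 must exceed $\varepsilon_0/2$. Hence $\prod_{j\notin I_l}\mu_j\ge e^{-O(\sqrt L\log L)}$ for some $l$. As $|I_l|=O(\sqrt L)$, we obtain

$$\sum_{j=1}^L(1-\mu_j)=O(\sqrt L\log L). \tag{4}$$

By the Cauchy–Schwarz inequality and $\mathbb Ez_j=1$,

$$\omega_j:=\mathbb E[\sigma_1(A_j)\sigma_2(A_j)]\le\sqrt{1-\mu_j^2}\le\sqrt{2(1-\mu_j)}.$$

**The output almost factorizes.** We now use rank-one replacement, an idea that also appears in Golowich et al. (2018). Let $J=\lfloor\sqrt{\log L}\rfloor$. Mark $J$ layers, including the first and last, with at least $L/(2J)$ layers between consecutive marks.

Let $P$ be the product of the matrices $A_j$ in one of these gaps, of length $\ell$. By (4) and the AM–GM inequality, the product of the $\omega_j$ over the gap is at most $L^{-\ell/6}$. Independence and (F1) then give

$$\mathbb E\sigma_2(P)\le\big(\mathbb E[\sigma_1(P)\sigma_2(P)]\big)^{1/2}\le e^{-L\sqrt{\log L}/24}.$$

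Obtain $\tilde f$ by replacing each gap product by its best rank-one approximation. The gaps and marked layers are independent, and each has expected operator norm at most one. Also, $B\le2^{L/2}$ by (3). Telescoping gives

$$\mathbb E|f-\tilde f|\le J\,2^{L/2}e^{-L\sqrt{\log L}/24}.$$

By Markov's inequality, $\mathbb P(|f-\tilde f|\ge e^{-aL})=o(1)$ for every fixed $a$.

Given the contexts in the gaps, $\tilde f$ is a product of functions of the marked layers. Lemma A.5 yields

$$\mathbb P(yf\ge e^{-aL})\le\mathbb P(y\tilde f>0)+o(1)\le\tfrac12+\theta^J+o(1).\qquad∎$$

### A.7 Proof of Theorem 5.1(c)

Here we use stationarity to turn approximate rank one into exact rank one. Let $\Lambda=L^{2/7}$. By the bounded differences inequality, union bounds, and Theorem 4.2, the following hold with probability $1-o(1)$.

1. For every $l<L$, each value of $(\gamma_l,\gamma_{l+1})$ has training frequency within $(1\pm1/L)/C^2$.
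2. Any two distinct examples agree in $L/C\pm L^{2/3}$ layers and in $(L-1)/C^2\pm L^{2/3}$ pairs of adjacent layers.
3. Every SVM-GLN has $\log B^2\le O(\Lambda)$.

**Step 1: Most layers are aligned.** Put $p_l=z_lz_{l+1}$ and $q_l=\|A_{l+1}A_l\|_F^2$, so that $q_l\le p_l\le C^2$. On each training example, $1\le B^2C^2\prod_{l\text{ odd}}q_l$, and likewise for even $l$. Thus $-\sum_l\log q_l\le O(\Lambda)$.

By property 1, the training average of $p_l$ is at most $1+1/L$. The training average of

$$\sum_l\big[(p_l-q_l)+(q_l-1-\log q_l)\big]$$

is therefore $O(\Lambda)$. Both terms are nonnegative, and $q-1-\log q\ge(q-1)^2/(2C^4)$ on $(0,C^2]$. Using property 1 again, we find that

$$\kappa_l^2:=\max_{\gamma_l,\gamma_{l+1}}\big[(p_l-q_l)+(q_l-1)^2\big]\quad\text{satisfies}\quad\sum_l\kappa_l^2=O(\Lambda).$$

Since $\kappa_l=O(1)$, we have $p_l=1+O(\kappa_l)$. Averaging over either context gives

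$$z_l=1+O(\kappa_l),\qquad z_{l+1}=1+O(\kappa_l). \tag{5}$$

In particular, any product of $z_j$ over distinct layers is at most $e^{O(\sqrt{L\Lambda})}$.

The matrices $X=\mathbb EA_lA_l^T$ and $Y=\mathbb EA_{l+1}^TA_{l+1}$ have trace one, and ${\rm tr}\,XY=\mathbb Eq_l\ge1-\kappa_l^2$. Hence

$$\|X+Y\|\ge\tfrac12\|X+Y\|_F^2\ge2\,{\rm tr}\,XY\ge2-2\kappa_l^2.$$

A leading unit eigenvector $v_l$ of $X+Y$ thus satisfies ${\rm tr}[(I-v_lv_l^T)(X+Y)]\le2\kappa_l^2$. Together with (5), this gives signs $s_l(k)$ such that, for $1<l<L$ and every context value $k$,

$$\|A_l(k)-s_l(k)v_lv_{l-1}^T\|=O(\kappa_{l-1}+\kappa_l).$$

Fix a small $\eta>0$ depending only on $C$. Call a layer with $1<l<L$ *good* if this distance is at most $\eta$ for all $k$. All but $O(\Lambda/\eta^2)$ layers are good.

**Step 2: Every training example is aligned at most cuts.** For example $n$, let $a_l^n=A_l\cdots A_1$ and $b_l^n=(A_L\cdots A_{l+1})^T$. Consider a good layer $l$ with input $a\neq0$.

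- If $|\langle a,v_{l-1}\rangle|\ge\|a\|/4$, the output direction is within $O(\eta)$ of $\pm v_l$. This alignment then persists through consecutive good layers.
- Otherwise, the output has norm at most $\|a\|/2$.

Let $T=\lceil c\sqrt{L\Lambda}\rceil$ with $c$ large. The second case cannot occur $T$ times for a training example, since that would give $|f|\le B2^{-T}e^{O(\sqrt{L\Lambda})}<1$. The same argument applies to the transposed layers.

Call cut $l$ *interior* if layers $l-T,\dots,l+T+1$ are all good. At such a cut, for every $n$, the directions of $a_{l-1}^n$ and $b_{l+1}^n$ are within $O(\eta)$ of $\pm v_{l-1}$ and $\pm v_{l+1}$. Only $O(T\Lambda/\eta^2)=O(L^{13/14})$ cuts are not interior.

**Step 3: The support vectors have almost uniform contexts.** The KKT conditions hold at a minimizer of (1), because scaling up $w$ increases every margin to first order. Let $F_n=(b_l^n)^Ta_l^n$. Support vectors satisfy $y^{(n)}BF_n=1$, so stationarity reads

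$$\nu_l^2A_l(k)=\sum_{n:\gamma_l^{(n)}=k}\lambda_n'\,\frac{b_l^n(a_{l-1}^n)^T}{F_n},\qquad\lambda_n'\ge0.$$

Taking the inner product with $A_l(k)$ and summing over $k$ gives $\sum_n\lambda_n'=C\nu_l^2$. Normalize $\lambda'$ to a probability vector $\lambda$, and let $\pi_l$ be the distribution of $\gamma_l^{(n)}$ under $\lambda$. Then

$$A_l(k)=C\sum_{n:\gamma_l^{(n)}=k}\lambda_n\frac{b_l^n(a_{l-1}^n)^T}{F_n},\qquad\pi_l(k)=\frac{z_l(k)}C. \tag{6}$$

By (5), $\sum_l\|\pi_l-{\rm unif}\|_2^2=O(\Lambda)$. Expanding the square and using property 2 gives

$$\sum_l\|\pi_l-{\rm unif}\|_2^2=\sum_{n,n'}\lambda_n\lambda_{n'}\sum_l\Big(\mathbf 1[\gamma_l^{(n)}=\gamma_l^{(n')}]-\frac1C\Big)\ge\frac L2\|\lambda\|_2^2-L^{2/3}.$$

Hence $L\|\lambda\|_2^2=O(L^{2/3})$. The same expansion for the distributions $\pi_{l,l+1}$ of adjacent pairs gives

$$\sum_l\|\pi_{l,l+1}-{\rm unif}\|_2^2\le L\|\lambda\|_2^2+L^{2/3}=O(L^{2/3}).$$

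So all but $o(L)$ cuts are interior and satisfy $\|\pi_{l,l+1}-{\rm unif}\|_2\le\eta$.

**Step 4: These cuts have rank exactly one.** Fix such a cut. Let $U$ be the block row of the matrices $A_l(k)$, and let $V$ be the block column of the matrices $A_{l+1}(k')$. Let $M$ have blocks

$$M_{k'k}=C\sum_{n:\,\gamma_l^{(n)}=k,\ \gamma_{l+1}^{(n)}=k'}\lambda_n\frac{b_{l+1}^n(a_{l-1}^n)^T}{F_n}.$$

Equation (6) says that $U=V^TM$ and $V=MU^T$. Therefore $U=UM^TM$.

Since $F_n=(b_{l+1}^n)^TA_{l+1}(k')A_l(k)a_{l-1}^n$, Step 2 shows that each fraction in $M_{k'k}$ equals $s_{l+1}(k')s_l(k)v_{l+1}v_{l-1}^T+O(\eta)$. By Step 3,

$$M=C^{-1}(s_{l+1}\otimes v_{l+1})(s_l\otimes v_{l-1})^T+O(\eta).$$

For small enough $\eta$, this gives $\sigma_2(M)<1$. The rows of $U$ lie in the eigenspace of $M^TM$ for eigenvalue one, which has dimension at most one. Hence $r_l=1$.

The predictor thus factorizes across all but $o(L)$ cuts. In particular, at least $L/2$ layers each contribute a factor that depends on their own context alone. Conditioning on the other layers and applying Lemma A.5 gives $\mathbb P(yf>0)\le\frac12+\theta^{L/2}$. ∎
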